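# The ∃∀-Theory of the Tolerant Learning Hierarchy Is $\Sigma^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cipriani, Ritter and San Mauro compare equivalence relations on c.e. sets by the families that can be learned from positive data up to them, with no effectivity requirement on learners. They call the resulting partial order the tolerant learning hierarchy and establish several of its first-order properties. We determine how far such an analysis can be carried. In the language of order alone, the existential theory of the hierarchy is decidable, but its ∃∀-theory is $\Sigma^1_1$-complete and its ∃∀∃-theory is $\Sigma^1_2$-complete. For every $n\geq1$, the $\Sigma_{n+1}$-theory is $\Sigma^1_n$, and it is $\Sigma^1_n$-complete if $V=L$ or there is a proper class of Woodin cardinals. Forcing cannot change the truth of a sentence with three quantifier blocks, whereas some sentence with four blocks holds exactly when there are only countably many constructible reals. The lower bound at two blocks depends on finite languages: the initial segment below $E^{\mathrm{ce}}_{\max}$ has a decidable ∃∀-theory.

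## 1. Introduction

A learner in Gold's model [Gol67] sees an enumeration of an unknown computably enumerable (c.e.) set and has to converge to an index for it. Cipriani, Ritter and San Mauro [CRSM26] ask only that the final hypothesis be equivalent to the target under a prescribed equivalence relation. Ordering these relations by the families they make learnable gives the **tolerant learning hierarchy** $\mathsf{TLH}$. They extend Angluin's tell-tale theorem [Ang80] to this setting and deduce that $\mathsf{TLH}$ is a bounded lower semilattice, has no atoms or coatoms, lacks some joins, and embeds $(\mathcal P(\omega),\subseteq)$.

The embedding shows that every finite partial order occurs in $\mathsf{TLH}$, and so decides all existential sentences. The absence of atoms and coatoms is a ∀∃ statement, and the failure of joins is an ∃∀∃ statement. One might hope to extend these results to a structure theorem that settles every sentence with two quantifier blocks.

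Such theorems exist elsewhere. Lerman and Shore decided the two-quantifier theory of the Turing degrees (see [Ler83]), and Ambos-Spies, Fejer, Lempp and Lerman did the same for the c.e. weak truth-table degrees [AFLL96]. The undecidability results at this level due to Miller, Nies and Shore [MNS04] and to Shore and Slaman [SS06] use additional function symbols. As for full theories, those of the Turing degrees [Sim77] and of equivalence relations under computable reducibility [ABSM23] are equivalent to second-order arithmetic.

We show that $\mathsf{TLH}$ admits no such structure theorem. Its two-quantifier theory is not even hyperarithmetical, and no symbol other than $\leq$ is needed for this. By the **$\Sigma_n$-theory** we mean the set of true prenex sentences with at most $n$ alternating quantifier blocks, the first existential. Our results are the following.

1. The $\Sigma_2$-theory of $\mathsf{TLH}$ is $\Sigma^1_1$-complete. Hardness holds already for sentences with only two universally quantified variables (Theorems 4.5 and 6.4).
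2. The $\Sigma_3$-theory is $\Sigma^1_2$-complete. For each $n\geq1$, the $\Sigma_{n+1}$-theory is $\Sigma^1_n$. If $V=L$ or there is a proper class of Woodin cardinals, it is $\Sigma^1_n$-complete, and the full theory is computably isomorphic to true second-order arithmetic (Theorem 6.4).
3. Forcing does not change the $\Sigma_3$-theory. Some $\Sigma_4$ sentence holds in $\mathsf{TLH}$ if and only if there are only countably many constructible reals (Corollary 6.5).
4. The $\Sigma_2$-theory of the initial segment below the benchmark relation $E^{\mathrm{ce}}_{\max}$ is decidable (Proposition 6.6).

The last item locates the source of the complexity. The locking property of [CRSM26, Theorem 3.10] says that universality is determined by how an infinite set is related to its finite approximations. We use the same phenomenon to read finitely many degrees whose join is the top degree as a colouring of infinite c.e. sets. Further degrees arrange the coloured sets into a tree whose branches carry computations. A single condition on upper bounds then makes these computations accept infinitely often.

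Several ingredients have precedents. Machines are coded into two-quantifier sentences in [MNS04]. Recurrence as a source of $\Sigma^1_1$-hardness is developed by Harel [Har86], and equivalence relations serve as memory in the logic of data words [BDMSS11]. The idea of expressing truth in a forcing extension is due to Gurevich and Shelah [GS84], who used Cohen forcing in the monadic theory of the real line. Our upper bound for $n\geq2$ uses games in the style of Gurevich and Harrington [GH82]. The topology on languages that we use also appears in work of Kleinberg and Wei [KW25].

Section 2 translates learn-reducibility into topology. Section 3 constructs colourings and trees. Sections 4 and 5 prove the lower bounds, and Section 6 proves the upper bounds.

## 2. Preliminaries

We work in ZFC. Hardness and completeness refer to many-one reducibility. Set-theoretic background, including Shoenfield's absoluteness theorem, can be found in [Jec03].

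### 2.1. Learn-reducibility as a local property

A **tolerance relation** is an equivalence relation $a$ on c.e. sets. A family $\mathfrak K$ of nonempty c.e. sets is **$a$-learnable** if some function $\omega^{<\omega}\to\omega$ converges, along every enumeration of every $x\in\mathfrak K$, to an index of a set in the class $[x]_a$. We write $a\leq b$ if every $a$-learnable family is $b$-learnable. The associated partial order is $\mathsf{TLH}$. When evaluating formulas, we identify a relation with its degree.

Let $X$ be the set of nonempty c.e. sets, which we call **points**. For $x\in X$ and finite $D\subseteq x$, put
$$[D,x]=\{y\in X:D\subseteq y\subseteq x\}.$$
These sets form a countable base for a topology and separate points. They are also closed: if $y\notin[D,x]$, then $[\varnothing,y]$ or some $[\{m\},y]$ misses $[D,x]$. Their characteristic functions therefore embed $X$ in $2^\omega$. We fix such an embedding, arithmetical in indices, and use the induced metric.

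The isolated points are exactly the finite sets. Every infinite point is a limit of finite points, and also a limit of other infinite points.

By [CRSM26, Theorem 3.3], a family $\mathfrak K$ is $a$-learnable if and only if each $x\in\mathfrak K$ has a neighbourhood $U$ with $\mathfrak K\cap U\subseteq[x]_a$. In particular, we may regard tolerance relations as relations on $X$.

**Lemma 2.1.** *We have $a\leq b$ if and only if every point $x$ has a neighbourhood $U$ with $[x]_a\cap U\subseteq[x]_b$.*

*Proof.* The condition is sufficient by the characterisation just quoted. For necessity, apply that characterisation to $b$ and the $a$-learnable family $[x]_a$. ∎

Thus intersections represent meets, as was shown in [CRSM26, Proposition 4.5].

### 2.2. Systems and stable sets

**Definition 2.2.** For finite sets $A,B$ of tolerance relations, write $B\vdash A$ if every lower bound of $B$ is below every upper bound of $A$. A **system** is a finite set of conditions of the forms $B\vdash A$ and $a\nleq a'$, involving unknowns and possibly parameters.

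We omit braces. For example, $a,b\vdash c$ says that $a\cap b\leq c$, and $a,b\vdash\varnothing$ says that $a\cap b$ has the least degree. The condition $c\vdash a,b$ makes sense even when $a$ and $b$ have no join. Solvability of a system is expressed by a formula $\exists\bar a\,\forall u\,\forall v\,\psi$ with $\psi$ quantifier-free.

A set $Z\subseteq X$ is **$a$-stable** if every point $x$ has a neighbourhood $U$ such that all of $[x]_a\cap U$ lies on the same side of $Z$ as $x$. Equivalently, $a\leq E_Z$, where $E_Z$ is the relation of lying on the same side of $Z$. A set is **$A$-stable** if it is $a$-stable for every $a\in A$. The $A$-stable sets form a Boolean algebra containing all clopen sets.

**Lemma 2.3.** *Let $b=\bigcap B$, where the empty intersection is the total relation. The following are equivalent.*

(a) *$B\vdash A$.*

(b) *Every $A$-stable set is $b$-stable.*

(c) *Every point $x$ has a neighbourhood $U$ such that each $y\in[x]_b\cap U$ other than $x$ satisfies:*
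$$\text{every $A$-stable set containing $y$ meets $[x]_a$ for some $a\in A$.}\tag{$*$}$$

*Proof.* To derive (b) from (a), use the upper bound $E_Z$. Conversely, the classes of any upper bound $u$ of $A$ are $A$-stable, and if they are $b$-stable then $b\leq u$.

Suppose that (c) fails at $x$. There are points $y_m\in[x]_b\setminus\{x\}$ converging to $x$, and $A$-stable sets $Z_m\ni y_m$ that miss every $[x]_a$ with $a\in A$. After intersecting with clopen sets, we may assume that $x\notin Z_m$ and that the diameters of the $Z_m$ tend to zero. The family $(Z_m)$ is then locally finite away from $x$. Its union is $A$-stable but not $b$-stable, so (b) fails.

Finally, assume (c), let $Z$ be $A$-stable, and fix $x$. By complementing, assume $x\notin Z$. Choose a clopen neighbourhood $N\subseteq U$ of $x$ such that $Z\cap N$ misses every $[x]_a$ with $a\in A$. By $(*)$, the $A$-stable set $Z\cap N$ also misses $[x]_b$. ∎

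### 2.3. Scaffolds

It will be convenient to choose neighbourhoods for all points at once.

**Definition 2.4.** Let $(U_x)_{x\in X}$ be clopen sets with $x\in U_x$, and with $U_x=\{x\}$ for finite $x$. Write $x\prec y$, and call $x$ an **ancestor** of $y$, if $y\in U_x\setminus\{x\}$. The family is a **scaffold** if:

- (S1) $\prec$ is a strict partial order, and the ancestors of each point form a finite chain;
- (S2) for each $\varepsilon>0$, only finitely many $U_x$ have diameter greater than $\varepsilon$;
- (S3) every infinite point is a limit of its finite immediate $\prec$-successors, and also of its infinite ones.

By (S1), incomparable points have disjoint sets $U_x$.

**Lemma 2.5.** *There is a scaffold in which each $U_x$ lies inside any prescribed neighbourhood of $x$.*

*Proof.* List the infinite points as $x_0,x_1,\dots$. At step $j$ we choose $U_{x_j}$ and a compact set $K_j$. Take a clopen $U_{x_j}\ni x_j$ of diameter at most $2^{-j}$, inside the prescribed neighbourhood and missing $K_0,\dots,K_{j-1}$. Make it small enough to be included in each earlier $U_{x_i}$ that contains $x_j$ and disjoint from the other earlier ones. Let $K_j\subseteq U_{x_j}$ consist of $x_j$ and a sequence of finite points converging to it.

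Condition (S2) is clear. So is (S1), since an isolated point belongs to only finitely many $U_{x_j}$. The finite points of $K_j$ are immediate successors of $x_j$. For the rest of (S3), take infinite points $z_m\succ x_j$ converging to $x_j$, and let $y_m\preceq z_m$ be immediate successors of $x_j$. Each $U_{y_m}$ is closed and misses $x_j$, so no point occurs infinitely often among the $y_m$. Hence $y_m\to x_j$ by (S2). ∎

We call $(x,y)$ an **$a$-pair** if $x\prec y$ and $x\mathrel a y$, and we call $y$ its **tip**. A **$B$-pair** is a $\bigcap B$-pair.

Given a solution of a system, a scaffold is **adapted** to it if, for each condition $B\vdash A$ of the system, all $B$-pairs satisfy $(*)$. Lemmas 2.3 and 2.5 provide adapted scaffolds with arbitrarily small $U_x$. Applying $(*)$ to the sets $[y]_a$, $X$ and $\{y\}$ gives two rules for the conditions of the system.

- (P1) If $B\vdash a$, every $B$-pair is an $a$-pair. If $B\vdash\varnothing$, there are no $B$-pairs.
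- (P2) If $B\vdash A$ and a $B$-pair $(x,y)$ is not an $a$-pair for any $a\in A$, then $y$ is a limit point of $[y]_a$ for some $a\in A$.

We often use (P1) without mention.

## 3. Colourings and trees

This section introduces two systems. For each, we describe the intended solutions and then show that an arbitrary solution has a similar form.

### 3.1. Colourings

Let $\Gamma$ be a finite nonempty set of colours. The system $\mathrm{Col}(\Gamma)$ has an unknown $r_S$ for each $S\subseteq\Gamma$. Its conditions are
$$r_S,r_{S'}\vdash r_{S\cap S'},\qquad r_S\vdash r_{S'}\ \ (S\subseteq S'),\qquad r_\varnothing\vdash\varnothing,\qquad \varnothing\vdash\{r_{\{\gamma\}}:\gamma\in\Gamma\}.$$

**Lemma 3.1.** *Colour the infinite points arbitrarily by $\Gamma$. Let $r_S$ have a single nontrivial class, consisting of all finite points and all infinite points with colour in $S$. These relations solve $\mathrm{Col}(\Gamma)$.*

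*Proof.* Only the last condition needs an argument. Let $Z$ be stable for every $r_{\{\gamma\}}$. Each infinite point $x$ has an open neighbourhood $N$ whose finite points lie on the same side of $Z$ as $x$. An infinite point of $N$ lies on the same side as the finite points near it. So all of $N$ lies on one side, and $Z$ is clopen. Apply Lemma 2.3. ∎

Relative to a scaffold, call a point **deep** if it is infinite and has at least two ancestors.

**Lemma 3.2.** *Fix a solution of $\mathrm{Col}(\Gamma)$ and an adapted scaffold. Each finite point $w$ determines a colouring $\gamma_w$ of its ancestors such that:*

(a) *for $x\prec w$, we have $x\mathrel{r_S}w$ if and only if $\gamma_w(x)\in S$;*

(b) *for $x\prec y\prec w$, we have $x\mathrel{r_S}y$ if and only if $\gamma_w(x),\gamma_w(y)\in S$;*

(c) *for deep $x$, the colour $\gamma_w(x)$ is the same for all finite $w\succ x$.*

*Proof.* As $w$ is isolated, (P2) shows that $(x,w)$ is an $r_{\{\gamma\}}$-pair for some $\gamma$. By (P1), it is an $r_S$-pair exactly when $\gamma\in S$. This defines $\gamma_w(x)$ and proves (a).

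If at least one of the two colours is in $S$, then (b) follows from (a) by transitivity. If neither is, then $(x,y)$ is an $r_{\Gamma\setminus S}$-pair and hence not an $r_S$-pair.

For (c), take $x_0\prec x_1\prec x_2=x$ and write $\gamma_i=\gamma_w(x_i)$. By (b), the three sets $\{\gamma_i,\gamma_j\}$ with $i<j$ do not depend on $w$. If $\{\gamma_0,\gamma_2\}\neq\{\gamma_1,\gamma_2\}$, their intersection is $\{\gamma_2\}$. Otherwise $\gamma_0=\gamma_1$, so $\{\gamma_0,\gamma_1\}$ determines $\gamma_0$, and then $\{\gamma_0,\gamma_2\}$ determines $\gamma_2$. ∎

Every infinite point is an ancestor of a finite point. Hence each deep point has a well-defined **colour**.

### 3.2. Trees

**Definition 3.3.** A **tree in $X$** is a family $T=(x_\sigma)_{\sigma\in\omega^{<\omega}}$ of infinite points that has clopen neighbourhoods $V_\sigma\ni x_\sigma$ with the following property. For each $\sigma$, the sets $V_{\sigma m}$ are pairwise disjoint subsets of $V_\sigma\setminus\{x_\sigma\}$, and every neighbourhood of $x_\sigma$ includes all but finitely many of them.

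The pair $(x_\sigma,x_{\sigma m})$ is an **edge** of level $|\sigma|$, and its **parity** is that of its level. We write $t_i^T$ for the equivalence relation generated by the edges of parity $i$. A **subtree** of $T$ is a tree each of whose edges is an edge of $T$ of the same parity. We identify branches of $T$ with elements of $\omega^\omega$.

Trees exist because every infinite point is a limit of other infinite points. Note that $x_\tau\in V_\sigma$ if and only if $\tau$ extends $\sigma$.

Suppose that $\Gamma$ is partitioned into even colours $\Gamma_0$ and odd colours $\Gamma_1$, and abbreviate $r_{\Gamma_i}$ to $r_i$. The system $\mathrm{Tree}(\Gamma)$ extends $\mathrm{Col}(\Gamma)$ by unknowns $t_0,t_1,c_0,c_1,c_2$ and the following conditions, for $i,j<2$.

- (T1) $t_0,t_1\vdash\varnothing$ and $t_i,r_j\vdash\varnothing$.
- (T2) $t_i\vdash r_i,t_{1-i}$.
- (T3) $c_0\vdash t_0$, $\ c_1\vdash t_1$, $\ c_2\vdash t_0$, and $c_0\nleq r_\varnothing$.
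- (T4) $c_0\vdash r_0,c_1$ and $c_1\vdash r_1,c_2$.

Condition (T2) makes edges continue. The unknowns $c_j$ serve to reach deep points.

**Lemma 3.4.** *Let $T$ be a tree, and colour the infinite points so that the colour of $x_\sigma$ has the parity of $|\sigma|$. Define $r_S$ as in Lemma 3.1, put $t_i=t_i^T$, and let $c_j$ be generated by the edges of level $j$. These relations solve $\mathrm{Tree}(\Gamma)$.*

*Proof.* Conditions (T1) and (T3) follow from Lemma 2.1, using the neighbourhoods $V_\sigma$. Now let $Z$ be $r_i$-stable and let $|\sigma|$ have parity $i$. For almost all $m$, every $x_{\sigma mm'}$ lies on the same side of $Z$ as $x_\sigma$. If each $x_{\sigma m}$ lies on the same side as almost all $x_{\sigma mm'}$, it follows that almost all $x_{\sigma m}$ lie on the same side as $x_\sigma$. By Lemma 2.3(b), this proves (T2) and (T4). ∎

Now fix any solution of $\mathrm{Tree}(\Gamma)$ and an adapted scaffold. The parity of a deep point is that of its colour. A deep point $x$ of parity $i$ is **active** if it is a limit point of $[x]_{t_i}$. Its **children** are then the points $y$ such that $(x,y)$ is a $t_i$-pair.

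**Lemma 3.5.**

(a) *The tip of a $t_i$-pair is infinite. If it is deep and has parity $1-i$, it is active. In particular, the children of an active point are active and have the opposite parity.*

(b) *No $\prec$-chain contains three $t_i$-equivalent deep points.*

(c) *Some $c_2$-pair has an odd active tip.*

(d) *Let $G$ be a set of active points. Suppose that each $x\in G$ is a limit point of a set $C(x)\subseteq G$ of its children. Then every even point of $G$ is the root of a tree whose edges have the form $(x,y)$ with $y\in C(x)$. The edges of parity $i$ in this tree are $t_i$-pairs.*

*Proof.* (a) By (T1), (T2) and (P2), the tip $y$ is a limit point of $[y]_{r_i}$ or of $[y]_{t_{1-i}}$, so it is infinite. If it is deep and has parity $1-i$, Lemma 3.2 excludes the first alternative. A child of an active point is deep, and has the opposite parity by (T1).

(b) Two of the three points would have the same parity, contrary to (T1).

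(c) By (T3), there is a $c_0$-pair $(u,v)$. We first show that some $c_1$-pair has a tip $y\succ v$. If not, then $W=[v]_{r_0}\cap U_v$ is stable for both $r_0$ and $c_1$. By (T1), $W$ misses $[u]_{r_0}$, and $v\notin[u]_{c_1}$. The other points of $W$ are outside $[u]_{c_1}$ by assumption. This contradicts $(*)$ for (T4).

Fix such a $c_1$-pair $(x,y)$. Its tip is deep. By (a), it suffices to find a $c_2$-pair with an odd deep tip.

*Case 1: $y$ is even.* No $r_1$-pair starts at $y$. By (T1), (T4) and (P2), there is a $c_2$-pair $(y,z)$. The point $z$ is deep, and it is odd by (T1).

*Case 2: $y$ is odd.* Since $(x,y)$ is not an $r_1$-pair, $\gamma_w(x)$ is even for all finite $w\succ y$. By Lemma 3.2, $U_y$ misses $[x]_{r_1}$. Applying $(*)$ for (T4) to the clopen set $U_y$, we obtain a $c_2$-pair $(x,z)$ with $z\in U_y$. The point $z$ is deep. It is odd because $(x,z)$ is not an $r_0$-pair.

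(d) At each node $x$, choose as successors a sequence of distinct members of $C(x)$ converging to $x$. Distinct children of $x$ are incomparable by (b). By (S1) and (S2), we may take $V_\sigma=U_{x_\sigma}$. ∎

Taking $G$ to be the set of all active points, we see that every solution of $\mathrm{Tree}(\Gamma)$ yields a tree whose edges of parity $i$ are $t_i$-pairs.

## 4. The lower bound at two quantifier blocks

We now place computations on the branches of a tree. For use in the next section, the computations will have access to parameters $s_1,\dots,s_d$. Put $\Lambda=\{0,1\}^d$. The **label** of a pair $(x,y)$ is the letter of $\Lambda$ whose $l$-th bit records whether $x\mathrel{s_l}y$.

Let $R$ be a computable tree of finite sequences over $\Lambda\times\omega$. We write $[R]$ for its set of infinite paths and $\operatorname{proj}[R]$ for the projection of $[R]$ to $\Lambda^\omega$.

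### 4.1. The machine and its system

Our machines are deterministic, with a finite control and finitely many stacks. Each stack initially holds just a bottom marker, which is never popped. At each step the machine reads one letter. Depending on that letter, its state and its top symbols, it changes state, and on each stack it pushes one symbol, pops one symbol, or does nothing. It **accepts** an infinite word if it visits accepting states infinitely often.

From $R$ we can compute a machine $M$ over the alphabet $\Lambda\times\{0,1,\sharp\}$ with the following properties.

- Its states are divided into even and odd ones, which alternate, beginning with an even one. All accepting states are odd.
- It ignores the first three letters, and is then in an accepting state $q^*$ with its stacks untouched.
- From this configuration it accepts a word exactly when the second track, with every $\sharp$ deleted, has the form $0^{f(0)}10^{f(1)}1\cdots$, and $(z,f)\in[R]$ for the first track $z$.

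Indeed, $M$ pushes incoming letters onto one of two buffer stacks. Meanwhile it transfers the other buffer to a Turing tape simulated by further stacks, and it swaps the buffers when that one is empty. In parallel it checks successively longer initial segments of $(z,f)$ for membership in $R$, waiting for data when necessary. After each successful check it visits an accepting state once. After a failed check it never does so again.

A **colour** now consists of a state, a last-read letter, and the top symbol and height parity of each stack. Its parity is that of its state. Let $\mathrm{Acc}\subseteq\Gamma_1$ be the set of colours with an accepting state. Let $\mathrm{Init}\subseteq\mathrm{Acc}$ consist of those with state $q^*$, bottom markers on top, and all heights odd.

Write $\gamma\to\gamma'$ if applying the transition function to $\gamma$, with the letter recorded in $\gamma'$, produces the data in $\gamma'$. Here no restriction is placed on the new top symbol of a popped stack. A step **preserves $j$** on a stack if it leaves that stack alone, pushes from a height of parity $j$, or pops to a height of parity $j$.

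The system $\mathcal S_R$ extends $\mathrm{Tree}(\Gamma)$. Its new unknowns are $g$, $t'$, one $e_S$ for each $S\subseteq\Gamma$, and a separate pair $k_0,k_1$ for each stack. First, for all $i$ and $S$, we require:

- (M1) $t_i\vdash g$, $\quad g,r_S\vdash e_S$, $\quad g,r_{\Gamma\setminus S}\vdash e_S$.

Next, for all $\gamma\in\Gamma_i$ and $\gamma'\in\Gamma_{1-i}$, with $B=\{t_i,r_{\{\gamma,\gamma'\}}\}$, we require:

- (M2) $B,e_S\vdash\varnothing$ if exactly one of $\gamma,\gamma'$ is in $S$;
- (M3) $B\vdash\varnothing$ unless $\gamma\to\gamma'$;
- (M4) for $1\leq l\leq d$, $B\vdash s_l$ if the $l$-th bit of the letter in $\gamma'$ is $1$, and $B,s_l\vdash\varnothing$ otherwise;
- (M5) $B\vdash k_j$ if $\gamma\to\gamma'$ and this step preserves $j$ on the stack in question.

For each stack, let $H_j$ be the set of colours in which its height has parity $j$. We require:

- (M6) $k_j,r_{H_j}\vdash k_{1-j}$, and $k_0,k_1\vdash e_S$ whenever $S$ is the set of colours with a given top symbol on that stack.

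The last conditions concern initialisation and acceptance:

- (M7) $c_2\vdash r_{\Gamma_0\cup\mathrm{Init}}$;
- (M8) $t'\vdash t_1$, $\quad t'\vdash r_{\Gamma\setminus\mathrm{Acc}}$, $\quad t_1\vdash t_0,t',r_{\mathrm{Acc}}$.

**Lemma 4.1.** *Let $T$ be a tree in $X$. For a branch $\beta$, let $z_\beta$ list the labels of its edges from the fourth onwards. Suppose that $F\colon\omega^\omega\to\omega^\omega$ is continuous and that $(z_\beta,F(\beta))\in[R]$ for all $\beta$. Then $\mathcal S_R$ has a solution with $t_i=t_i^T$.*

*Proof.* Add a second track to the edges. On the first three levels write $\sharp$. On a later edge, write the next symbol of the code of $F(\beta)$ if that symbol is the same for all $\beta$ through the edge, and write $\sharp$ otherwise. By continuity, $M$ accepts along every branch.

Each node now carries a configuration of $M$, and hence a colour. The last-read letter at the root and the colours outside $T$ are arbitrary. Take the solution of $\mathrm{Tree}(\Gamma)$ given by Lemma 3.4.

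The remaining relations are trivial outside $T$. Let $g$ identify all nodes, and let $e_S$ identify nodes whose colours lie on the same side of $S$. Let $t'$ be generated by the odd edges that start at non-accepting nodes. For a stack content $u$, let $u^{(j)}$ be $u$ if its length has parity $j$, and $u$ without its top symbol otherwise. Let $k_j$ identify nodes with the same value of $u^{(j)}$.

Every condition in (M1)–(M8), except the last, has at most one relation on its right, and has on its left a relation that is trivial outside $T$. By Lemma 2.1, it suffices to check these conditions on pairs $(x_\sigma,x_\tau)$ where $\tau$ properly extends $\sigma$. There they hold by construction.

For the last condition, let $Z$ be stable for $t_0$, $t'$ and $r_{\mathrm{Acc}}$. Its $t_1$-stability needs checking only at an accepting node $x_\sigma$. For almost all $m$, every accepting node in $V_{\sigma m}$ lies on the same side of $Z$ as $x_\sigma$. Each non-accepting node has a successor on its own side. Starting from $x_{\sigma m}$ and following such successors, we must reach an accepting node, because every branch is accepted. Hence almost all $x_{\sigma m}$ lie on the same side as $x_\sigma$. ∎

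### 4.2. Recovering computations from a solution

Fix an arbitrary solution of $\mathcal S_R$ and an adapted scaffold. By Lemma 3.5(c), (M7) and Lemma 3.2, there is an active point $y_0$ with colour in $\mathrm{Init}$.

**Lemma 4.2.** *Let $y_0,y_1,\dots$ be a sequence in which each point is a child of the previous one. Its colours describe a run of $M$ from state $q^*$ with untouched stacks. The first track of the input consists of the labels of the pairs $(y_m,y_{m+1})$.*

*Proof.* The sequence is a $\prec$-chain of deep points. By (M3) and (M4), all that needs checking is the top symbol after a pop.

All the $y_m$ are $g$-equivalent. By (M1), any two whose colours lie on the same side of $S$ are $e_S$-equivalent. If two on opposite sides were $e_S$-equivalent, then all the $y_m$ would be. This would include two consecutive points on opposite sides, contrary to (M2). So, by (M6), points of the sequence that are both $k_0$- and $k_1$-equivalent record the same top symbol.

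Fix a stack, and call a segment of the sequence *balanced* if its pushes and pops on that stack are properly matched. We claim that the endpoints of a balanced segment are both $k_0$- and $k_1$-equivalent. By (M5), this holds for a step that leaves the stack alone. It is also preserved under concatenation. The remaining case is a push from height parity $j$, followed by a shorter balanced segment and a pop. Here (M5) and induction show that the endpoints are $k_j$-equivalent. Both have colours in $H_j$, so (M6) makes them $k_{1-j}$-equivalent too.

Thus the top symbol recorded after a pop is the one recorded before the matching push. By induction on $m$, the colours agree with the actual run. ∎

It remains to obtain acceptance. Give rank $0$ to the accepting active points. A non-accepting active point has rank at most $\alpha$ if it is a limit of children whose ranks are less than $\alpha$. Call an active point **good** if it receives an ordinal rank, and **bad** otherwise. A bad point is not accepting and is not a limit of good children.

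**Lemma 4.3.** *Every child of an accepting active point is good.*

*Proof.* Suppose that $x$ is accepting and has a bad child $y$. Let $W\subseteq U_y$ be the least set that contains $y$ and is closed under taking bad children. We make two observations about a $t_j$-pair $(u,v)$ with $u$ deep.

(i) *If $u\in W$, then $v$ is a child of $u$.* Indeed, $u$ is a child of some $u'$. If $j$ differed from the parity of $u$, the chain $u',u,v$ would violate Lemma 3.5(b).

(ii) *If $v\in W$, then $u\in W$ or $(u,v)=(x,y)$.* Let $v$ have parity $i$, and let $v'$ be a child of $v$. Lemma 3.5(b), applied to $u,v,v'$, gives $j=1-i$. Now $v$ is a child of some $u'$ with $u'\in W$ or $(u',v)=(x,y)$. The points $u,u',v$ are $t_j$-equivalent and lie on a chain, so $u=u'$.

We check that $W$ is $t_j$-stable. This is clear at finite points and at points outside $U_y$. At a deep point $u\in U_y\setminus W$, the set $[u]_{t_j}\cap U_u$ misses $W$ by (ii). At $u\in W$, all other sufficiently close members of $[u]_{t_j}$ are bad children by (i), so they lie in $W$. Since $t'\leq t_1$, the set $W$ is also $t'$-stable.

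By Lemma 3.2, no $r_{\mathrm{Acc}}$-pair has a member in $W$. Hence $W$ is $r_{\mathrm{Acc}}$-stable and misses $[x]_{r_{\mathrm{Acc}}}$.

By (ii), the only point of $W$ that could lie in $[x]_{t_0}$ or $[x]_{t'}$ is $y$. But $(x,y)$ is a $t_1$-pair, so it is not a $t_0$-pair. It is not a $t'$-pair either, because $x$ is accepting. Therefore $W$ contradicts $(*)$ for the last condition in (M8). ∎

**Proposition 4.4.** *There are a tree $T$, whose edges of parity $i$ are $t_i$-pairs, and a letter $\lambda\in\Lambda$ such that $\lambda$ followed by the labels along any branch of $T$ belongs to $\operatorname{proj}[R]$. This remains true in every forcing extension.*

*Proof.* Apply Lemma 3.5(d) to the set of good points. Let $C(x)$ consist of all children of $x$ if $x$ is accepting, and of the children of smaller rank otherwise. Take a child $y_1$ of $y_0$ as the root, and let $\lambda$ be the label of $(y_0,y_1)$.

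Ranks decrease between accepting nodes. So every branch, in any extension, contains infinitely many accepting nodes. By Lemma 4.2, its finite initial segments describe correct computations. Hence $M$ accepts along it. ∎

**Theorem 4.5.** *The set of sentences of the form $\exists\bar a\,\forall u\,\forall v\,\psi$, with $\psi$ quantifier-free, that hold in $(\mathsf{TLH},\leq)$ is $\Sigma^1_1$-hard.*

*Proof.* Take $d=0$, so that $R$ is just a computable tree on $\omega$. If $R$ has an infinite path, Lemma 4.1 with a constant function $F$ solves $\mathcal S_R$. The converse is Proposition 4.4. By Kleene's normal form theorem, the existence of an infinite path is $\Sigma^1_1$-hard. ∎

## 5. Lower bounds at higher levels

Each further quantifier block will choose a subtree and write a real along its branches. The real may depend on the branch, so the resulting sentences describe a forcing extension.

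Recall that a **Laver tree** is a subtree of $\omega^{<\omega}$ with a stem, such that every node is comparable with the stem and every node extending the stem has infinitely many immediate successors. Laver forcing consists of these trees ordered by inclusion. We write $\dot\beta$ for the generic branch, and use the following standard facts [Lav76, BJ95].

- (L1) If a condition forces $\dot f\in\omega^\omega$, then some stronger condition with the same stem forces $\dot f=F(\dot\beta)$, where $F$ is a continuous function on its branches coded in the ground model.
- (L2) Laver forcing preserves $\omega_1$. Below any condition it is isomorphic to the whole forcing, so the trivial condition decides every sentence without parameters.

The subtrees of a tree in $X$ correspond to the Laver trees with a stem of even length. These are dense, so we treat subtrees as conditions.

We need a coding of reals that is unaffected by moving the root. List the finite binary strings computably as $\rho_0,\rho_1,\dots$, and say that an occurrence of $10^m1$ spells $\rho_m$. For $z\in2^\omega$, put $D(z)(i)=1$ if and only if infinitely many occurrences in $z$ spell strings whose $i$-th bit is $1$. The map $D$ is arithmetical, and it is invariant under adding or deleting a finite prefix. For a tolerance relation $s$ and a branch $\beta$, let $Y^s(\beta)$ be the value of $D$ on the sequence recording which edges of $\beta$ belong to $s$.

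**Lemma 5.1.** *For every tree $T$ and every continuous map $F$ from its branches to $2^\omega$, there is a tolerance relation $s$ with $Y^s=F$. This identity persists in forcing extensions.*

*Proof.* Write $1$ on the edges of level $0$. After writing a $1$ on an edge ending at $x_\sigma$, continue along all branches with $0^m1$. Here $\rho_m$ is the longest string of length at most $|\sigma|$ that is an initial segment of $F(\beta)$ for every $\beta$ through $\sigma$. Along any branch $\beta$, the strings spelled converge to $F(\beta)$.

Let $s$ be generated by the edges marked $1$. It contains no other edge, since $T$ has no cycles. The identity is $\Pi^1_1$ in the data, and hence absolute. ∎

**Theorem 5.2.** *Given $n\geq2$ and a $\Sigma^1_n$ sentence $\varphi$, one can compute a $\Sigma_{n+1}$ sentence $\varphi^*$ such that $\mathsf{TLH}\models\varphi^*$ if and only if Laver forcing forces $\varphi$.*

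*Proof.* Write $\varphi=\varphi_1$, where
$$\varphi_j(Y_1,\dots,Y_{j-1})=\exists Y_j\,\neg\varphi_{j+1}(Y_1,\dots,Y_j)\qquad(j<n)$$
and $\varphi_n$ is $\Sigma^1_1$. Put $d=n-1$, and compute $R$ such that
$$\operatorname{proj}[R]=\{(z_1,\dots,z_d):\varphi_n(D(z_1),\dots,D(z_d))\}.$$
This set is invariant under adding or deleting a finite prefix.

Define formulas $\theta_j(u_0,u_1,s_1,\dots,s_{j-1})$ as follows.

- $\theta_n$ says that $\mathcal S_R$ has a solution with $t_0\leq u_0$ and $t_1\leq u_1$.
- For $j<n$, $\theta_j$ says that there are a degree $s_j$ and a solution of $\mathrm{Tree}(\{0,1\})$ such that $t_0\leq u_0$, $t_1\leq u_1$ and $\neg\theta_{j+1}(t_0,t_1,s_1,\dots,s_j)$.

The formula $\theta_j$ is $\Sigma_{n-j+2}$, and it remains true when $u_0,u_1$ are increased. Let $\varphi^*$ be $\exists u_0\exists u_1\,\theta_1$. We abbreviate $\theta_j(t_0^T,t_1^T,\bar s)$ to $\theta_j(T,\bar s)$.

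*Claim. For every tree $T$ and all relations $\bar s$, the formula $\theta_j(T,\bar s)$ holds if and only if some subtree of $T$ forces $\varphi_j(Y^{s_1}(\dot\beta),\dots,Y^{s_{j-1}}(\dot\beta))$.*

We begin with an observation. Given a solution with $t_i\leq t_i^T$, choose a scaffold that is also adapted to the conditions $t_i\vdash t_i^T$ and satisfies $U_{x_\sigma}\subseteq V_\sigma$. Every $t_i$-pair is then an edge of $T$ of parity $i$. So the trees provided by Lemma 3.5 and Proposition 4.4 are subtrees of $T$.

We prove the claim by downward induction on $j$. For $j=n$, the forward implication follows from Proposition 4.4 and prefix invariance. Conversely, let a subtree $T'$ force $\varphi_n$. It forces that the labels along $\dot\beta$, from the fourth edge of $T'$ onwards, belong to $\operatorname{proj}[R]$. Apply (L1) to a name for a witness. We obtain a subtree with the same root and a continuous $F$ for which $(z_{\dot\beta},F(\dot\beta))\in[R]$ is forced. This then holds along every branch, since a failure would be determined by a finite initial segment and hence forced by a further subtree. Lemma 4.1 gives the required solution.

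Let $j<n$, and suppose that $\theta_j(T,\bar s)$ holds with witnesses $t_0,t_1,s_j$. Lemma 3.5 gives a subtree $T'$ with $t_i^{T'}\leq t_i$. By monotonicity, $\theta_{j+1}(T',\bar s,s_j)$ fails. By induction, no subtree of $T'$ forces $\varphi_{j+1}$. Hence $T'$ forces $\neg\varphi_{j+1}$, and so it forces $\varphi_j$.

Conversely, suppose that a subtree forces $\varphi_j$. By (L1) and Lemma 5.1, there are a further subtree $T'$ and a relation $s_j$ such that $T'$ forces $Y^{s_j}(\dot\beta)$ to be a witness. By induction, $\theta_{j+1}(T',\bar s,s_j)$ fails. Lemma 3.4, applied to $T'$, now gives $\theta_j(T,\bar s)$. This proves the claim.

By Lemmas 3.4 and 3.5 and monotonicity, $\varphi^*$ holds exactly when $\theta_1(T)$ holds for some tree $T$. The theorem follows from the claim and (L2). ∎

**Corollary 5.3.** *The $\Sigma_3$-theory of $\mathsf{TLH}$ is $\Sigma^1_2$-hard. If $V=L$ or there is a proper class of Woodin cardinals, then the $\Sigma_{n+1}$-theory is $\Sigma^1_n$-hard, uniformly in $n\geq2$.*

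*Proof.* By Shoenfield's theorem, a $\Sigma^1_2$ sentence is forced exactly when it is true. With a proper class of Woodin cardinals, the same holds for every sentence of second-order arithmetic, by Woodin's generic absoluteness theorem (see [Lar04]).

If $V=L$, then $\varphi$ is true exactly when its relativisation $\varphi^L$ is forced. The sentence $\varphi^L$ can be written in $\Sigma^1_n$ form: constructibility of a real is $\Sigma^1_2$, and by Shoenfield's theorem the two innermost real quantifiers need not be relativised. Apply Theorem 5.2 to $\varphi^L$. ∎

## 6. Matching upper bounds

By Lemma 2.1, learn-reducibility is arithmetical in the relations being compared. So the $\Sigma_{n+1}$-theory is clearly $\Sigma^1_{n+1}$. In this section we save one quantifier.

### 6.1. Reduction to systems

**Lemma 6.1.** *Every universal formula is effectively equivalent in $\mathsf{TLH}$ to a finite disjunction of systems in its free variables.*

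*Proof.* An existential formula with free variables $\bar a$ is a disjunction of statements of the following kind: there are $\bar h$ such that $\leq$ induces exactly a given preorder $\sqsubseteq$ on the variables $\bar a,\bar h$. For a variable $v$, let $A_v$ and $B_v$ consist of the members of $\bar a$ that are, respectively, $\sqsubseteq$-below and $\sqsubseteq$-above $v$. We show that such a statement holds if and only if:

1. $a\leq a'$ whenever $a\sqsubseteq a'$; and
2. $B_v\nvdash A_w$ whenever $v\not\sqsubseteq w$.

Negating then gives the lemma. Both conditions are clearly necessary.

Assume them, and let $q=(v,w)$ range over the pairs with $v\not\sqsubseteq w$. By Lemma 2.3, there are an $A_w$-stable set $Z_q$, a point $x_q\notin Z_q$, and a sequence $S_q\subseteq Z_q\cap[x_q]_{\bigcap B_v}$ converging to $x_q$. Thin these finitely many sequences so that they are pairwise disjoint and contain none of the limits.

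Choose clopen neighbourhoods of the points of $S_q$, with diameters tending to zero, that miss all the limits and all the other sequences. Replace $Z_q$ by its intersection with their union. It is still $A_w$-stable, because the only boundary point of that union is $x_q\notin Z_q$.

For each variable $u$, define
$$\hat u=\bigcap B_u\ \cap\ \bigcap\{E_{Z_{(v,w)}}:v\not\sqsubseteq w,\ u\sqsubseteq w\}.$$
This assignment is monotone. For $a$ in $\bar a$, the relations $\hat a$ and $a$ have the same degree, by the first condition and stability. Finally, if $q=(v,w)$, then $S_q$ lies in $[x_q]_{\hat v}$ and misses $[x_q]_{\hat w}$. Hence $\hat v\nleq\hat w$. ∎

Thus a $\Sigma_2$ formula says that one of finitely many systems is solvable.

### 6.2. Systems without parameters

Consider values for the unknowns of a system, together with a scaffold. We call them a **finitary solution** if the following hold.

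- For each condition $a\nleq a'$, some $a$-pair is not an $a'$-pair.
- For each condition $B\vdash A$ and each $B$-pair $(x,y)$, there is a finite sequence $y=z_0,\dots,z_m,x$ with all $z_l\in U_y$, in which consecutive points are $\preceq$-comparable and related by some member of $A$.

The existence of a finitary solution is a $\Sigma^1_1$ property of the system.

**Lemma 6.2.** *A system without parameters is solvable if and only if it has a finitary solution.*

*Proof.* Take a solution and an adapted scaffold. The first requirement follows from Lemma 2.1. For the second, consider the set of points reachable from $y$ inside $U_y$ by steps of the permitted kind. It is $A$-stable, so $(*)$ supplies the last step to $x$.

Conversely, take a finitary solution. We define a map $\pi\colon X\to X$ by recursion on the number of ancestors. It fixes the points without ancestors, and it sends finite points to finite points and infinite points to infinite points. Suppose that $x$ is infinite and $\pi(x)$ is defined. By (S3), we can map the immediate successors of $x$ to those of $\pi(x)$ so that each value is taken on a sequence converging to $x$.

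The map $\pi$ is onto and preserves $\prec$. By (S2), it has the following lifting property: if $v\succ\pi(x)$ and $N$ is a neighbourhood of $x$, then some $y\succ x$ has $\pi(y)=v$ and $U_y\subseteq N$.

Replace each relation $a$ by its pullback $a^\pi$. The conditions $a^\pi\nleq (a')^\pi$ follow from the lifting property.

Consider a condition $B\vdash A$. Let $Z$ be stable for the pullbacks of $A$, as witnessed by open neighbourhoods $N_x\subseteq U_x$. Fix $x$. By (S2), every $y\neq x$ close enough to $x$ has $U_y\subseteq N_x$. Suppose that such a $y$ is $b^\pi$-equivalent to $x$ for all $b\in B$. Then $(\pi(x),\pi(y))$ is a $B$-pair, so it has a sequence $z_0,\dots,z_m,\pi(x)$ as above.

Using the lifting property recursively, choose a section $\iota\colon U_{\pi(y)}\to U_y$ of $\pi$ with $\iota(\pi(y))=y$, such that $v\prec v'$ implies $U_{\iota(v')}\subseteq N_{\iota(v)}$. Consecutive points of $y=\iota(z_0),\dots,\iota(z_m),x$ then lie on the same side of $Z$. Hence $y$ and $x$ do, and Lemma 2.3(b) applies. ∎

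### 6.3. Systems with parameters

The preceding proof changes every relation, so it does not apply when some are fixed. In that case we use Borel determinacy [Mar75].

**Lemma 6.3.** *Solvability of a system is a $\Pi^1_2$ property of its parameters, uniformly in the system.*

*Proof.* Regard $X$ as a subset of $2^\omega$, listed arithmetically and without repetitions as $x_0,x_1,\dots$. The *site* of $x_j$ is its initial segment of length $j$. A point is *visible* from any finite or infinite binary sequence that extends its site. Only finitely many points are visible from a finite string.

A *ball* of $x_j$ is a neighbourhood determined by an initial segment of $x_j$ of length at least $j$, and containing no $x_i$ with $i<j$. If $y$ lies in a ball of $x$, then $x$ is visible from the site of $y$.

*A game for $(*)$.* Let $y\neq x$ lie in a ball of $x$. The game $G(A,x,y)$ starts at the site $\tau$ of $y$. In each round, Painter decides membership in a set $Z$ for all visible points not yet decided, and may *freeze* some visible points. Pathfinder then appends a bit to the current string. Let $p\in2^\omega$ be the resulting sequence. Painter wins if:

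- $y$ is put into $Z$, and no point of any $[x]_a$ with $a\in A$ is;
- once $z$ is frozen, every point decided in a later round and related to $z$ by a member of $A$ is put on the same side as $z$;
- if $p\in X$, then $p$ is eventually frozen.

Painter has a winning strategy exactly when $(*)$ fails. Given a stable set refuting $(*)$, he follows it, and freezes each $z$ on reaching a sufficiently long initial segment of $z$. Conversely, given a winning strategy, decide each point extending $\tau$ according to the play along that point, and leave all other points outside $Z$. A point $z$ extending $\tau$ is frozen at some initial segment of itself, and all but finitely many points extending that segment are decided later. So $Z$ is $A$-stable and refutes $(*)$.

By determinacy, $(*)$ holds exactly when Pathfinder has a winning strategy. Painter has finitely many options in each round, so a strategy for Pathfinder amounts to a finite table at each string. It is winning exactly when, for every $p$, no play along $p$ obeys the tables and is won by Painter. For fixed $p$, Painter's plays form a compact space, and his winning plays form a countable union of closed sets. By König's lemma, the test along $p$ is therefore arithmetical in $p$, the tables along $p$, and the relations among the points visible from $p$.

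*Certificates.* A certificate assigns to each binary string a natural number coding the following finite data:

- for the point with that site, if there is one, a ball and a number naming its class under each unknown;
- a table for each game $G(A,x,y)$, where $A$ occurs in the system, $x$ and $y$ are visible, and $y\neq x$ lies in the chosen ball of $x$;
- two points $x,y$ for each condition $a\nleq a'$.

The certificate *passes along* $p\in2^\omega$ if the following hold.

- For each condition $B\vdash A$, and all visible $x\neq y$ such that $y$ is in the ball of $x$ and $\bigcap B$-equivalent to $x$, the tables for $G(A,x,y)$ pass the above test along $p$.
- For each condition $a\nleq a'$, the same $x$ is named at all initial segments of $p$. Moreover, let $\tau$ be a common initial segment of $p$ and $x$ from which $x$ is visible, and let $y$ be the second point named at $\tau$. Then $y$ extends $\tau$, and if $p=y$, then $x\mathrel a y$ holds and $x\mathrel{a'}y$ fails.

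By Lemmas 2.1 and 2.3(c), the system is solvable exactly when some certificate passes along every $p$. Passing along $p$ is arithmetical in $p$, the parameters, and the numbers assigned along $p$.

Such a certificate is a winning strategy in a game where one player supplies these numbers and the other supplies the bits of $p$. By determinacy again, it exists exactly when every strategy of the second player loses some play. This is a $\Pi^1_2$ condition. ∎

We can now state the complete classification.

**Theorem 6.4.** *For each $n\geq1$, the $\Sigma_{n+1}$-theory of $(\mathsf{TLH},\leq)$ is $\Sigma^1_n$. It is $\Sigma^1_n$-complete for $n=1,2$. If $V=L$ or there is a proper class of Woodin cardinals, it is $\Sigma^1_n$-complete for all $n\geq1$, and the full theory is computably isomorphic to true second-order arithmetic.*

*Proof.* Lemmas 6.1 and 6.2 give the upper bound for $n=1$. By Lemmas 6.1 and 6.3, every $\Sigma_2$ formula defines a $\Pi^1_2$ relation. Hence every $\Sigma_3$ formula defines a $\Sigma^1_2$ relation, and each further block adds one level.

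Hardness is given by Theorem 4.5 and Corollary 5.3. Under either additional hypothesis, the reductions are uniform in $n$, so the two full theories are many-one equivalent. Padding and Myhill's isomorphism theorem give a computable isomorphism. ∎

**Corollary 6.5.** *Forcing does not change the $\Sigma_3$-theory of $\mathsf{TLH}$. Some $\Sigma_4$ sentence holds in $\mathsf{TLH}$ if and only if there are only countably many constructible reals. This sentence is false in $L$ and true in a forcing extension of $L$.*

*Proof.* Each $\Sigma_3$ sentence is equivalent, provably in ZFC, to a $\Sigma^1_2$ sentence, so Shoenfield's theorem applies.

The assertion that some real lists all constructible reals is $\Sigma^1_3$. It is equivalent to the countability of $\omega_1^L$, so Laver forcing does not change its truth value. Apply Theorem 5.2. The assertion fails in $L$, and holds after collapsing $\omega_1^L$. ∎

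### 6.4. The role of finite sets

The relation $E^{\mathrm{ce}}_{\max}$ identifies all infinite sets, and identifies two nonempty finite sets when they have the same maximum. Below it, no infinite point is a limit of finite points in its own class, so the colourings of Section 3 are unavailable.

**Proposition 6.6.** *The $\Sigma_2$-theory of the initial segment of $\mathsf{TLH}$ with top $E^{\mathrm{ce}}_{\max}$ is decidable.*

*Proof.* By Lemma 2.1, this segment is the degree structure of equivalence relations on the subspace of infinite points, ordered by local inclusion. Lemmas 2.3, 2.5, 6.1 and 6.2 hold for that subspace with the same proofs, once the references to finite points are deleted. It therefore suffices to show that a system in $m$ unknowns is solvable in the segment exactly when it is solvable in a lattice $Q$ with $2\leq|Q|\leq2^{m+2}$.

Given a solution, take the Dedekind–MacNeille completion of the finite poset formed by its degrees together with the bottom and the top. This preserves both kinds of condition.

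Conversely, let the system be solved in $Q$. We use Jónsson's construction [Jón53] of a $Q$-valued distance $\delta$: a symmetric function that vanishes exactly on the diagonal and satisfies $\delta(i,l)\leq\delta(i,j)\vee\delta(j,l)$. Start with the set $Q$, putting $\delta(a,b)=a\vee b$ for $a\neq b$. Whenever $\delta(i,j)\leq a\vee b$ with $a,b\neq0$, one can adjoin three points by setting, for old points $h$,
$$\delta(h,l_1)=\delta(h,i)\vee a,\qquad\delta(h,l_2)=\delta(h,i)\vee a\vee b,\qquad\delta(h,l_3)=\delta(h,j)\vee b,$$
and $\delta(l_1,l_2)=b$, $\delta(l_2,l_3)=a$, $\delta(l_1,l_3)=a\vee b$.

Treat every such requirement infinitely often. We obtain a distance on $\omega$ that takes all values in $Q$. If $i\neq j$ and $\delta(i,j)\leq\bigvee A$, then induction on $|A|$ gives a path from $j$ to $i$ in which each step has distance below a member of $A$. Its inner vertices can be taken larger than any given number.

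Fix a scaffold on the infinite points, and write $\ell(x)$ for the number of ancestors of $x$. Interpret $a\in Q$ as the relation $\delta(\ell(x),\ell(y))\leq a$. For a $B$-pair $(x,y)$, take a path from $\ell(y)$ to $\ell(x)$ with inner vertices larger than $\ell(y)$, and realise those vertices on a chain of immediate successors starting at $y$. The conditions $a\nleq a'$ are witnessed because $a$ occurs as a distance. So we have a finitary solution, and Lemma 6.2 applies. ∎

## 7. Conclusion and open questions

The embedding theorem of [CRSM26] decides the existential theory of $\mathsf{TLH}$, and no decision procedure extends to two quantifier blocks. In ZFC we have determined the exact complexity at two and three blocks, and shown that four blocks are the first at which forcing can affect the theory.

We leave the following questions open.

1. Does ZFC prove that the $\Sigma_{n+1}$-theory is $\Sigma^1_n$-complete for $n\geq3$? Theorem 5.2 holds in ZFC, but our passage from the Laver extension back to the ground model uses an additional hypothesis.
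2. Is it decidable which finite lattices embed into $\mathsf{TLH}$ preserving meets, joins, bottom and top? Our systems constrain upper bounds without requiring joins to exist, so they do not settle this.
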